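# Accelerated Bregman Operator Splitting without Tuning the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\frac12\|Au-f\|^2+\psi(Bu)$ over a closed convex, possibly unbounded set, where $\psi$ is convex with a known Lipschitz constant $\Delta$. Accelerated Bregman Operator Splitting (BOS) has error $O(\|A^\top A\|D^2/K^2+\Delta D_B/K)$ after $K$ iterations when its penalty parameter is tuned. Here $D$ and $D_B$ are the unknown distances from the starting point to a solution, before and after applying $B$. We give a deterministic scheme that attains this error without tuning. If an initial guess of the scale of the problem is correct within a given factor $\kappa$, the scheme uses $O(K+\sqrt K\log\log\kappa)$ iterations, each of which also updates $O(\log(\kappa K))$ vectors. Backtracking from an underestimate of $\|A^\top A\|$ adds logarithmically many iterations in total. A variant with more storage needs neither $K$ nor $\kappa$ and has the tuned rate after a logarithmic number of initial iterations. We also prove that $\Omega(K+\log\log\kappa)$ iterations are necessary for deterministic methods in high dimension.

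*Key words.* Bregman operator splitting, accelerated ADMM, penalty parameter, backtracking, oracle complexity.

## 1. Introduction

We consider the problem

$$\min_{u\in U}\ F(u):=\tfrac12\|Au-f\|^2+\psi(Bu). \tag{1.1}$$

Here $U\subseteq\mathbb R^n$ is nonempty, closed and convex, $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{p\times n}$, and $\psi:\mathbb R^p\to\mathbb R$ is convex and $\Delta$-Lipschitz with $\Delta>0$. Complex data are covered by identifying $\mathbb C$ with $\mathbb R^2$. A standard instance is image reconstruction with the total variation penalty $\alpha\|u\|_{TV}$, for which $\Delta=\alpha\sqrt n$.

BOS [23] is the linearized form of the alternating direction method of multipliers (ADMM). It alternates between subproblems of the forms

$$\min_{u\in U}\Big\{\langle c_0,u\rangle+\frac\eta2\|u-c_1\|^2+\frac\rho2\|Bu-c_2\|^2\Big\},\qquad \min_w\Big\{\psi(w)+\frac\rho2\|w-c_3\|^2\Big\}. \tag{1.2}$$

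By an *iteration* we mean at most one subproblem of each form, together with $O(1)$ values of $\psi$ and products with $A$, $A^\top$, $B$, $B^\top$.

Let $u_1\in U$ be the starting point and $u^*$ a solution, and put $D=\|u^*-u_1\|$ and $D_B=\|B(u^*-u_1)\|$. Building on the accelerated ADMM of [16], Chen, Li, Ouyang and Pasiliao [3, Theorem 3.7] bound the error of their accelerated BOS scheme, after a prescribed number $K$ of iterations, by

$$\frac{2\sigma\|A^\top A\|(D^2+C)}{K^2}+\frac{2\sigma\|A^\top A\|}{\eta_{\min}}\cdot\frac{D_B^2+2\Delta^2}{K}. \tag{1.3}$$

The constants $\sigma>1$, $C\ge0$ and $\eta_{\min}\le\|A^\top A\|$ are parameters of their line search.

With a free penalty parameter $\rho$, the leading term in bounds of this kind has the shape $(\rho D_B^2+\Delta^2/\rho)/K$; see [16, 20]. The best choice, $\rho=\Delta/D_B$, gives the *tuned rate*

$$O\Big(\frac{\|A^\top A\|D^2}{K^2}+\frac{\Delta D_B}{K}\Big). \tag{1.4}$$

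This choice depends on the solution. A penalty that is wrong by a factor $\kappa$ inflates the leading term by about $\kappa$, and (1.3) can exceed (1.4) by an arbitrarily large factor.

Several lines of work address this difficulty.

- Residual balancing [9] adjusts $\rho$ during the run, but is not known to attain (1.4). The adaptive linearized ADMM of [11] learns the stepsize and takes the primal-dual ratio as an input.
- If one target accuracy is prescribed, the parameters can be derived from it, as in [12, 14, 22]. The guarantee is then tuned to that accuracy alone.
- Running a grid of parameters, as in the restart scheme [18], multiplies the cost by a logarithm. The bisection of Carmon and Hinder [1], devised for the stochastic gradient method, reduces such a factor to a double logarithm. For stochastic problems some unbounded factor is necessary [2].
- For the subgradient method, D-adaptation [5] removes the factor asymptotically, while its finite-time bound keeps a logarithm.

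We show that for (1.1) no multiplicative loss is necessary. The user supplies $\Delta$, two guesses $L_0,\epsilon_0>0$, and numbers $K\ge1$, $\kappa\ge4$. Define

$$\bar L=\max\{L_0,2\|A^\top A\|\},\qquad E_k(u)=\frac{\bar L\|u-u_1\|^2}{k^2}+\frac{\Delta\|B(u-u_1)\|}{k}. \tag{1.5}$$

Theorem 3.8 states that our scheme returns $\hat u\in U$ with

$$F(\hat u)\le F(u)+6E_K(u)\quad\text{for every }u\in U\text{ with }\epsilon_0/\kappa\le E_1(u)\le\kappa\epsilon_0. \tag{1.6}$$

It uses $O(K+\sqrt K\log\log\kappa)$ iterations, plus at most

$$\ell:=\max\{0,\lceil\log_2(\|A^\top A\|/L_0)\rceil\}$$

rejected iterations in the whole run. Taking $u=u^*$ and $L_0\le\|A^\top A\|$ gives the tuned rate (1.4) in $O(K)+\ell$ iterations as soon as $K\ge(\log\log\kappa)^2$. Corollary 3.9 removes the inputs $K$ and $\kappa$. To our knowledge, these are the first finite-time guarantees of the order (1.4) that require neither the distance to a solution nor a target accuracy.

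The comparison point in (1.6) need not be a solution. This matters when $D_B$ is very large, as for images with edges on fine grids. Jacobs, Léger, Li and Osher [10, Theorem 1.1] prove such an inequality for stepsizes chosen according to the best comparison point, and note that their theorem does not say how to find these stepsizes. In (1.6) one run serves all comparison points in the range.

The result has costs that (1.3) does not have. The scheme uses $\Delta$ and values of $\psi$, it stores $O(\log(\kappa K))$ vectors, and its absolute constants are large. We claim an improved order of complexity and report no experiments.

The main idea is to let all candidate penalties share each iteration. One BOS step yields either a cut, which is valid for all smaller penalties, or an approximately feasible descent direction, which is valid for all larger ones. We aggregate the candidates so that a fixed fraction of their total weight benefits in either case.

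The tools are known. The separating hyperplane view of splitting is that of [6]. Acceleration through a primal-dual treatment of the smooth term appears in [4]. Each candidate runs a perceptron [15]. Weighting candidates that are only sometimes active follows [8], sharing one oracle call among them follows [7], and querying a weighted quantile comes from binary search with errors [19]. Our initialization adapts [1]. The contribution is their combination in Algorithm 1, its analysis, and the lower bound in Theorem 4.2.

### 1.1 Outline of the paper

Section 2 describes the algorithms and Section 3 analyzes them. Section 4 gives lower bounds, and Section 5 concludes.

### 1.2 Notation and terminologies

All norms are Euclidean. Put $J=\lceil\log_2(\kappa K^2)\rceil$ and $M=2J+1$. A *level* is an integer $i$ with $|i|\le J$. For every integer $i$ we write $\epsilon_i=2^i\epsilon_0$.

We work with pairs of vectors $Z=(Z',Z'')$. In each space of pairs, $\mathcal B=\{Z:\|Z'\|\le1,\ \|Z''\|\le1\}$, and $\Pi$ is the projection onto $\mathcal B$. The diameter of $\mathcal B$ is $2\sqrt2$. The self-adjoint contraction

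$$\Gamma_{ij}Z=(2^{-|i-j|/2}Z',\,Z'')$$

maps $\mathcal B$ into itself.

Given positive weights $\pi_i$ on the levels with total $W$, the *$q$-quantile* is the least $j$ with $\sum_{i\le j}\pi_i\ge qW$.

## 2. Proposed Algorithms

The scheme consists of phases. A phase receives a point $\hat u\in U$ and a real number $k\ge1$, and tries to reduce the error of $\hat u$ by a fixed fraction. Level $i$ represents the guess that this error is about $\epsilon_i$. The estimate $L$ of $\|A^\top A\|$ starts at $L_0$ and is shared by all phases.

For the given $\hat u$, define the jointly convex function

$$\Phi(u,w,d)=\langle A\hat u-f,A(u-\hat u)\rangle+\tfrac12\|d\|^2+\psi(w)-\psi(B\hat u).$$

It satisfies $\Phi(u,Bu,A(u-\hat u))=F(u)-F(\hat u)$. Displacements are normalized at level $i$ by the linear map

$$\Lambda_iz=\Big(\frac{\sqrt L\,z}{k\sqrt{\epsilon_i}},\ \frac{\Delta\,Bz}{k\epsilon_i}\Big).$$

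Directly from the definitions,

$$2^{j-i}\Lambda_j=\Gamma_{ij}\Lambda_i\qquad(j\le i). \tag{2.1}$$

A *BOS step at level $j$* starts from pairs $X\in\mathbb R^n\times\mathbb R^p$ and $Y\in\mathbb R^m\times\mathbb R^p$. With $\epsilon=\epsilon_j$, set

$$\eta=\frac Lk,\qquad \rho=\frac{\Delta^2}{k\epsilon},$$

$$u^c=\hat u+k\sqrt{\epsilon/L}\,X',\qquad w^c=B\hat u+\frac{k\epsilon}\Delta X'',\qquad v=\sqrt\epsilon\,Y',\qquad\lambda=\Delta Y''.$$

The step computes

$$\begin{aligned}
u&=\arg\min_{z\in U}\Big\{\langle A^\top(A\hat u-f+v),z\rangle+\frac\eta2\|z-u^c\|^2+\frac\rho2\Big\|Bz-w^c+\frac\lambda\rho\Big\|^2\Big\},\\
w&=\arg\min_{y}\Big\{\psi(y)+\frac\rho2\Big\|Bu-y+\frac\lambda\rho\Big\|^2\Big\},\\
d&=\frac{kv+A(u-\hat u)}{k+1}.
\end{aligned}\tag{2.2}$$

Its residuals are

$$a=A(u-\hat u)-d,\qquad r=Bu-w,\qquad s_1=\frac{A^\top a}k+\eta(u^c-u),\qquad s_2=\rho(w^c-w).$$

We use them in the normalized form

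$$\varphi=\frac{\Phi(u,w,d)}\epsilon,\qquad e=\Big(\frac a{\sqrt\epsilon},\frac{\Delta r}\epsilon\Big),\qquad g=\Big(\frac{ks_1}{\sqrt{L\epsilon}},\frac{ks_2}\Delta\Big). \tag{2.3}$$

---

**Algorithm 1** One phase, with input $(\hat u,k)$

Set $\gamma=k^{-1/2}$ and $T=\lceil23k+64\sqrt k\ln M\rceil$. For every level $i$ set $X_i=0$, $Y_i=0$, $\pi_i=1$, $S_i=0$ and $\mathcal T_i=\emptyset$.

**For** $t=1,\dots,T$:

// *Choosing the penalty*

1. Let $j\le j_1\le j_2$ be the $\frac14$-, $\frac12$- and $\frac34$-quantiles of the weights. Put
$$P_i=\Gamma_{ij}X_i+2^{j-i}\Lambda_j(u_1-\hat u)\quad(i\ge j),\qquad Q_i=\Gamma_{ij}Y_i\quad(i\le j).$$
Let $X$ be the $\pi$-weighted mean of $P_i$ over $j_1\le i\le j_2$. Let $Y$ be the $\pi$-weighted mean of $Q_i$ over $i\le j$.

// *Backtracking*

2. Take the BOS step at level $j$ from $(X,Y)$. If $\|A^\top a\|^2>L\|a\|^2$, reject it: double $L$, divide every $X_i'$ by $\sqrt2$, and return to step 1.

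// *Updating the levels*

3. Put $\nu=\sqrt{k+\|e\|^2}$. If $\varphi+1+\langle e,Y\rangle\le-\gamma\nu$, the step is an *averaging step*. Set $\xi=e/\nu$. For each $i\le j$ with
$$h_i:=\min\{4,\ \gamma/2-\langle\xi,Q_i-Y\rangle\}>0,$$
add $t$ to $\mathcal T_i$ and update
$$Y_i\leftarrow\Pi(Y_i+\gamma\Gamma_{ij}\xi),\qquad\pi_i\leftarrow(1-h_i/8)\pi_i,\qquad S_i\leftarrow S_i+h_i.$$

4. Otherwise the step is a *cutting step*. Set $\xi=-g/\sqrt{k+\|g\|^2}$. For each $i\ge j$ with
$$h_i:=\min\{4,\ \gamma/2-\langle\xi,P_i-X\rangle\}>0,$$
update
$$X_i\leftarrow\Pi(X_i+\gamma\Gamma_{ij}\xi),\qquad\pi_i\leftarrow(1-h_i/8)\pi_i.$$

**EndFor**

If no level has $S_i>\sqrt k$, output $u^+=\hat u$. Otherwise output the point (2.5) for the largest such level $i$.

---

To define the output, let $u_{(t)},w_{(t)},d_{(t)},a_{(t)},j_{(t)},\nu_{(t)}$ and so on denote the quantities of the $t$-th accepted step. For $t\in\mathcal T_i$ put $\theta_t=\epsilon_i/\epsilon_{j_{(t)}}\le1$, and let the weights $\omega_t$ be proportional to $1/\nu_{(t)}$ with sum one. Then

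$$\bar u=\hat u+\sum_{t\in\mathcal T_i}\omega_t\theta_t(u_{(t)}-\hat u),\qquad\bar a=\sum_{t\in\mathcal T_i}\omega_t\theta_ta_{(t)}, \tag{2.4}$$

$$u^+=\hat u+\frac{\bar u-\hat u}{2(1+\|\bar a\|/\sqrt{\epsilon_i})}. \tag{2.5}$$

The sums in (2.4) can be accumulated during the phase. An iteration therefore needs $O(M)$ stored vectors and $O(M)$ vector operations. The levels need no subproblems or matrix products of their own.

The full scheme first finds a rough starting point by bisection. For a level $i$, let

$$z_i=\arg\min_{z\in U}\Big\{\langle A^\top(Au_1-f),z\rangle+\frac L2\|z-u_1\|^2+\frac{\Delta^2}{\epsilon_i}\|B(z-u_1)\|^2\Big\}. \tag{2.6}$$

---

**Algorithm 2** Tuning-free accelerated BOS

Input $u_1\in U$, $\Delta$, $L_0$, $\epsilon_0$, $K\ge1$, $\kappa\ge4$. Set $L=L_0$, $i_-=-J-1$, $i_+=J+1$.

// *Initialization*

1. While $i_+-i_->1$, do the following.
   - Set $i=\lfloor(i_-+i_+)/2\rfloor$ and compute $z_i$.
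   - As long as $\|A(z_i-u_1)\|^2>L\|z_i-u_1\|^2$, reject $z_i$, double $L$ and recompute it.
   - If $\Delta\|B(z_i-u_1)\|>\epsilon_i$, set $i_-=i$. Otherwise set $i_+=i$.
2. Let $\hat u_0$ be an accepted $z_i$ with the least value of $F$.

// *Phases*

3. Let $R$ be the least integer $R\ge0$ with $K(50/51)^R\le1$. For $s=1,\dots,R$, set $k_s=K(50/51)^{R-s}$ and let $\hat u_s$ be the output of Algorithm 1 on $(\hat u_{s-1},k_s)$.

Output $\hat u_R$.

---

## 3. Convergence analysis

We begin with the backtracking.

**Lemma 3.1.** *At most $\ell$ iterations are rejected in total, and $L\le\bar L$ throughout.*

*Proof.* A rejection is possible only when $L<\|A^\top A\|$, and it doubles $L$. □

The next lemma describes what one BOS step reveals.

**Lemma 3.2.** *An accepted BOS step at level $j$ satisfies, for all $z\in U$,*

$$\frac{F(z)-F(\hat u)}{\epsilon_j}\ge\varphi+\langle e,Y\rangle+\langle g,\Lambda_j(z-\hat u)-X\rangle+\frac{\|e\|^2+\|g\|^2}{2k}. \tag{3.1}$$

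*If it is a cutting step, then*

$$\langle\xi,\Lambda_j(z-\hat u)-X\rangle\ge\gamma\quad\text{for all }z\in U\text{ with }F(z)\le F(\hat u)-3\epsilon_j. \tag{3.2}$$

*Proof.* By (2.2) we have $d=v+a/k$ and $\lambda+\rho r\in\partial\psi(w)$. Moreover,

$$\big\langle A^\top(A\hat u-f+v)+\eta(u-u^c)+B^\top(\lambda+\rho(Bu-w^c)),\,z-u\big\rangle\ge0. \tag{3.3}$$

Apply the convexity of $\Phi$ at $(u,w,d)$, using $A(z-\hat u)-d=A(z-u)+a$ and $Bz-w=B(z-u)+r$. This gives

$$\begin{aligned}F(z)-F(\hat u)\ge{}&\Phi(u,w,d)+\langle d,a\rangle+\langle\lambda+\rho r,r\rangle\\&+\big\langle A^\top(A\hat u-f+d)+B^\top(\lambda+\rho r),\,z-u\big\rangle.\end{aligned}$$

By (3.3), the last inner product is at least $\langle s_1+B^\top s_2,z-u\rangle$. We also have

$$u^c-u=\frac{s_1-A^\top a/k}\eta,\qquad w^c-Bu=\frac{s_2}\rho-r.$$

Therefore

$$F(z)-F(\hat u)\ge\Phi(u,w,d)+\langle v,a\rangle+\langle\lambda,r\rangle+\langle s_1,z-u^c\rangle+\langle s_2,Bz-w^c\rangle+\mathcal R, \tag{3.4}$$

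where

$$\mathcal R=\frac{\|a\|^2}k+\rho\|r\|^2+\frac{\|s_1\|^2}\eta+\frac{\|s_2\|^2}\rho-\frac{\langle s_1,A^\top a\rangle}{k\eta}-\langle s_2,r\rangle.$$

Since $k\eta=L$ and the step was accepted,

$$\frac{\langle s_1,A^\top a\rangle}{k\eta}\le\frac{\|s_1\|^2}{2\eta}+\frac{\|a\|^2}{2k},\qquad\langle s_2,r\rangle\le\frac{\|s_2\|^2}{2\rho}+\frac\rho2\|r\|^2.$$

So $\mathcal R$ is at least half the sum of its first four terms. By (2.3), that sum is $\epsilon_j(\|e\|^2+\|g\|^2)/k$. Dividing (3.4) by $\epsilon_j$ proves (3.1).

For any vector $x$ we have $\gamma\sqrt{k+\|x\|^2}\le1+\|x\|^2/(2k)$. In a cutting step it follows that

$$\varphi+\langle e,Y\rangle+\frac{\|e\|^2}{2k}>-2.$$

If the left side of (3.1) is at most $-3$, then

$$-\langle g,\Lambda_j(z-\hat u)-X\rangle\ge1+\frac{\|g\|^2}{2k}\ge\gamma\sqrt{k+\|g\|^2},$$

which is (3.2). □

Write $h_{t,i}$ for the value of $h_i$ at the $t$-th accepted step, and put $h_{t,i}=0$ if level $i$ is not updated. The following lemma shows that every level makes progress of order $\sqrt k$, although only one penalty is used in each iteration.

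**Lemma 3.3.** *At the end of Algorithm 1, every level $i$ satisfies $\sum_{t=1}^Th_{t,i}>2\sqrt k$.*

*Proof.* Consider an accepted step, and let $W$ be the total weight before it. By the choice of the quantiles, each of the four sets

$$I_1=\{i\le j\},\qquad I_2=\{j\le i\le j_1\},\qquad I_3=\{j_1\le i\le j_2\},\qquad I_4=\{i\ge j_2\}$$

has weight at least $W/4$. We claim that

$$\sum_i\pi_ih_{t,i}\ge\frac{\gamma W}8. \tag{3.5}$$

In an averaging step, $Q_i$ and $Y$ lie in $\mathcal B$, and $\|\xi\|\le1$. The numbers $\gamma/2-\langle\xi,Q_i-Y\rangle$ are thus at most $\frac12+2\sqrt2<4$. Their weighted mean over $I_1$ is $\gamma/2$, so (3.5) holds.

In a cutting step, put $\tilde h_i=\gamma/2-\langle\xi,P_i-X\rangle$ for $i\ge j$. The weighted mean of $\tilde h_i$ over $I_3$ is $\gamma/2$. If $\tilde h_i\le4$ on $I_3$, then (3.5) follows as before.

Suppose instead that $\tilde h_{i_0}>4$ for some $i_0\in I_3$. For $i\ge j$,

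$$\tilde h_i-\tilde h_{i_0}=\langle\xi,\Gamma_{i_0j}X_{i_0}-\Gamma_{ij}X_i\rangle+(2^{j-i_0}-2^{j-i})\langle\xi,\Lambda_j(u_1-\hat u)\rangle.$$

The first term is at least $-2\sqrt2$. The second is monotone in $i$ and vanishes at $i_0$, so it is nonnegative on all of $I_2$ or on all of $I_4$. On that set $h_{t,i}\ge4-2\sqrt2>1$, and (3.5) holds again.

By (3.5), every accepted step multiplies $W$ by at most $1-\gamma/64$. At the end of the phase,

$$\pi_i\le M\exp(-\gamma T/64)\le\exp(-23\sqrt k/64).$$

On the other hand, $1-x\ge4^{-x}$ on $[0,\frac12]$, so $\pi_i\ge4^{-\sum_th_{t,i}/8}$. Hence

$$\sum_th_{t,i}\ge\frac{23}{8\ln4}\sqrt k>2\sqrt k.\qquad□$$

Next we show that enough progress in averaging steps yields descent.

**Lemma 3.4.** *If $S_i>\sqrt k$, then the point $u^+$ in (2.5) belongs to $U$ and satisfies $F(u^+)\le F(\hat u)-\epsilon_i/4$.*

*Proof.* Fix $Z\in\mathcal B$ and a step $t\in\mathcal T_i$, and let $Y_i^+$ be the updated value of $Y_i$. Since $\Pi$ is nonexpansive and $\|\Gamma_{ij}\xi\|\le1$,

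$$\begin{aligned}
\|Y_i-Z\|^2-\|Y_i^+-Z\|^2&\ge2\gamma\langle\xi,\Gamma_{ij}Z-Q_i\rangle-\gamma^2\\
&\ge2\gamma\big[\langle\xi,\Gamma_{ij}Z-Y\rangle-\gamma+h_{t,i}\big]\\
&\ge2\gamma\Big[\frac{\langle\Gamma_{ij}e,Z\rangle+\varphi+1}\nu+h_{t,i}\Big].
\end{aligned}$$

The second line uses the definition of $h_i$, and the third uses the test in step 3. Sum over $\mathcal T_i$. Since $Y_i$ starts at zero and $\|Z\|^2\le2$,

$$\sum_{t\in\mathcal T_i}\frac{\langle\Gamma_{ij_{(t)}}e_{(t)},Z\rangle+\varphi_{(t)}+1}{\nu_{(t)}}\le\sqrt k-S_i<0. \tag{3.6}$$

Define

$$\bar w=B\hat u+\sum_t\omega_t\theta_t(w_{(t)}-B\hat u),\qquad\bar d=\sum_t\omega_t\theta_td_{(t)},\qquad\bar r=B\bar u-\bar w.$$

Then $\bar a=A(\bar u-\hat u)-\bar d$, and (2.3) gives

$$\sum_t\omega_t\Gamma_{ij_{(t)}}e_{(t)}=\Big(\frac{\bar a}{\sqrt{\epsilon_i}},\frac{\Delta\bar r}{\epsilon_i}\Big).$$

The triple $(\bar u,\bar w,\bar d)$ is a convex combination of the triples $(u_{(t)},w_{(t)},d_{(t)})$ and of $(\hat u,B\hat u,0)$, where $\Phi$ vanishes. Thus $\bar u\in U$, $u^+\in U$, and

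$$\Phi(\bar u,\bar w,\bar d)\le\epsilon_i\sum_t\omega_t\varphi_{(t)}.$$

Put $\chi=\|\bar a\|/\sqrt{\epsilon_i}$. Maximizing (3.6) over $Z\in\mathcal B$ now yields

$$\Phi(\bar u,\bar w,\bar d)+\Delta\|\bar r\|\le-(1+\chi)\epsilon_i. \tag{3.7}$$

Let $\tau=1/(1+\chi)$, so that $u^+=\hat u+\frac\tau2(\bar u-\hat u)$. Expanding the quadratic term and using the convexity of $\psi$,

$$F(u^+)-F(\hat u)\le\frac\tau2\big[\langle A\hat u-f,A(\bar u-\hat u)\rangle+\psi(B\bar u)-\psi(B\hat u)\big]+\frac{\tau^2}8\|\bar d+\bar a\|^2.$$

We have $\psi(B\bar u)\le\psi(\bar w)+\Delta\|\bar r\|$ and $\frac{\tau^2}8\|\bar d+\bar a\|^2\le\frac\tau4\|\bar d\|^2+\frac{\tau^2}4\|\bar a\|^2$. Together with (3.7), these give

$$F(u^+)-F(\hat u)\le\frac\tau2\big[\Phi(\bar u,\bar w,\bar d)+\Delta\|\bar r\|\big]+\frac{\tau^2\chi^2\epsilon_i}4\le-\frac{\epsilon_i}2+\frac{\epsilon_i}4.\qquad□$$

Progress in cutting steps is limited whenever a better point lies near $u_1$.

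**Lemma 3.5.** *Let $i$ be a level, and suppose that some $z\in U$ satisfies $F(z)\le F(\hat u)-3\epsilon_i$ and $E_k(z)\le\epsilon_i$. Then the sum of $h_{t,i}$ over the cutting steps is at most $\sqrt k$.*

*Proof.* Let $Z=\Lambda_i(z-u_1)$, formed with the current value of $L$. Since $L\le\bar L$ and $E_k(z)\le\epsilon_i$, we always have $Z\in\mathcal B$. Consider

$$\Psi=\|X_i-Z\|^2-\|Z\|^2=\|X_i\|^2-2\langle X_i,Z\rangle.$$

It starts at zero and is never below $-2$. A rejection multiplies $Z'$ by $\sqrt2$ and divides $X_i'$ by $\sqrt2$, so it does not increase $\Psi$. An averaging step leaves $\Psi$ unchanged.

Now take a cutting step at a level $j\le i$ with $h_{t,i}>0$. By convexity, the point $z'=\hat u+2^{j-i}(z-\hat u)$ lies in $U$ and satisfies $F(z')\le F(\hat u)-3\epsilon_j$. By (2.1),

$$\Lambda_j(z'-\hat u)=2^{j-i}\Lambda_j(u_1-\hat u)+\Gamma_{ij}Z=P_i+\Gamma_{ij}(Z-X_i).$$

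Applying (3.2) to $z'$ gives

$$\langle\Gamma_{ij}\xi,Z-X_i\rangle\ge\gamma-\langle\xi,P_i-X\rangle\ge\frac\gamma2+h_{t,i}.$$

The update in step 4 therefore lowers $\Psi$ by at least $2\gamma(\gamma/2+h_{t,i})-\gamma^2=2\gamma h_{t,i}$. Summing over the cutting steps, we obtain $2\gamma\sum h_{t,i}\le2$. □

The last three lemmas give a contraction property for one phase.

**Lemma 3.6.** *The output of Algorithm 1 satisfies $u^+\in U$ and $F(u^+)\le F(\hat u)$. If $z\in U$ and $G=F(\hat u)-F(z)$ obeys*

$$\max\{6E_k(z),\,3\epsilon_{-J}\}\le G\le6\epsilon_J,$$

*then $F(u^+)-F(z)\le\frac{23}{24}G$.*

*Proof.* The first assertion follows from Lemma 3.4. For the second, choose a level $i$ with $3\epsilon_i\le G\le6\epsilon_i$. Then $E_k(z)\le\epsilon_i$, so Lemmas 3.3 and 3.5 give $S_i>\sqrt k$. The output is formed at some level $i'\ge i$. By Lemma 3.4 it lowers $F$ by at least $\epsilon_{i'}/4\ge G/24$. □

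It remains to analyze the initialization.

**Lemma 3.7.** *If $u\in U$ and $\epsilon_{-J}\le E_1(u)\le\epsilon_J$, then $F(\hat u_0)\le F(u)+5E_1(u)$.*

*Proof.* Write $E=E_1(u)$. For an accepted $z_i$, put $\beta=\Delta\|B(z_i-u_1)\|$. The optimality condition for (2.6) gives

$$\begin{aligned}\langle A^\top(Au_1-f),z_i-u\rangle+\frac L2\|z_i-u_1\|^2&\le\frac L2\|u-u_1\|^2+\frac{2\Delta^2}{\epsilon_i}\langle B(z_i-u_1),B(u-z_i)\rangle\\&\le\frac L2\|u-u_1\|^2+\frac{2\beta(E-\beta)}{\epsilon_i}.\end{aligned}$$

By the acceptance test and convexity, the left side is at least $\frac12\|Az_i-f\|^2-\frac12\|Au-f\|^2$. Also $\psi(Bz_i)-\psi(Bu)\le\beta+\Delta\|B(u-u_1)\|$. Hence

$$F(z_i)-F(u)\le E+\beta+\frac{2\beta(E-\beta)}{\epsilon_i}. \tag{3.8}$$

The bisection ends with $i_+=i_-+1$. There are two cases.

If $\epsilon_{i_-}\ge E$, then $i_-\ge-J$. So $i=i_-$ was evaluated, with $\beta>\epsilon_i$. Using $\beta\le\beta^2/\epsilon_i$, we bound (3.8) by $E+E^2/\epsilon_i\le2E$.

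If $\epsilon_{i_-}<E$, then $i_+\le J$. So $i=i_+$ was evaluated, with $\beta\le\epsilon_i<2E$. In this case (3.8) is at most $5E$. □

We can now prove the main result.

**Theorem 3.8.** *Let $U$ be closed and convex, and let $\psi$ be convex and $\Delta$-Lipschitz. For any $u_1\in U$, $L_0,\epsilon_0>0$, $K\ge1$ and $\kappa\ge4$, the output $\hat u\in U$ of Algorithm 2 satisfies*

$$F(\hat u)\le F(u)+\frac{6\bar L\|u-u_1\|^2}{K^2}+\frac{6\Delta\|B(u-u_1)\|}{K} \tag{3.9}$$

*for every $u\in U$ with $\epsilon_0/\kappa\le E_1(u)\le\kappa\epsilon_0$. At most $\ell$ iterations are rejected, and the number of accepted iterations is at most*

$$1224K+6600\sqrt K\ln M=O(K+\sqrt K\log\log\kappa). \tag{3.10}$$

*Proof.* Fix such a point $u$ and abbreviate $E_k=E_k(u)$. The choice of $J$ gives

$$\epsilon_{-J}\le E_1/K^2\le E_k\le E_1\le\epsilon_J\qquad(1\le k\le K). \tag{3.11}$$

Put $k_0=1$. For $1\le s\le R$ we have $k_{s-1}\le k_s\le\frac{51}{50}k_{s-1}$. Since $(51/50)^2<24/23$, it follows that $\frac{23}{24}E_{k_{s-1}}\le E_{k_s}$.

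We show by induction that $G_s:=F(\hat u_s)-F(u)\le6E_{k_s}$. The case $s=0$ follows from Lemma 3.7. Suppose the bound holds for $s-1$. If $G_{s-1}\le6E_{k_s}$, then it holds for $s$, because a phase does not increase $F$. Otherwise $6E_{k_s}<G_{s-1}\le6E_{k_{s-1}}$. By (3.11), Lemma 3.6 applies with $z=u$, and

$$G_s\le\tfrac{23}{24}G_{s-1}\le6E_{k_s}.$$

Since $k_R=K$, this proves (3.9).

The initialization accepts at most $\lceil\log_2(M+1)\rceil\le3\ln M$ iterations. Phase $s$ accepts at most $24k_s+64\sqrt{k_s}\ln M$. Moreover,

$$\sum_sk_s\le51K,\qquad\sum_s\sqrt{k_s}\le102\sqrt K.$$

These bounds give the left side of (3.10). Finally, $M\le2\log_2\kappa+4\log_2K+3$, so $\ln M=O(\log\log\kappa+\sqrt K)$. Lemma 3.1 bounds the rejections. □

Unlike (1.3), the next statement does not fix the number of iterations in advance.

**Corollary 3.9.** *Under the assumptions of Theorem 3.8, run Algorithm 2 from $u_1$ for $K=2,4,8,\dots$ with $\kappa=2^K$, carrying $L$ from each run to the next. Let $u^{(N)}$ be the best output available after $N$ iterations, counting rejected ones. There is an absolute constant $C$ such that, for every $u\in U\setminus\{u_1\}$,*

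$$F(u^{(N)})\le F(u)+C\Big(\frac{\bar L\|u-u_1\|^2}{N^2}+\frac{\Delta\|B(u-u_1)\|}N\Big)$$

*whenever $N\ge C\big(1+\ell+|\log_2(E_1(u)/\epsilon_0)|\big)$. The method stores $O(N)$ vectors.*

*Proof.* Lemma 3.1 holds for the whole sequence of runs. The proof of Theorem 3.8 uses only $L\le\bar L$, so it applies to each run with the same $\bar L$. By (3.10), the run with parameter $K$ accepts at most $C_1K$ iterations, where $C_1\ge1$ is absolute. It therefore ends by iteration $2C_1K+\ell$.

Let $K$ be the largest power of two not exceeding $N/(4C_1)$. For large enough $C$, the hypothesis on $N$ gives $K\ge2$, $2C_1K+\ell\le N$ and $K\ge|\log_2(E_1(u)/\epsilon_0)|$. Thus (3.9) applies to a completed run, and $E_K(u)\le(8C_1)^2E_N(u)$. Each run has $M=O(K)$. □

## 4. Lower complexity bounds

The order $\|A^\top A\|D^2/N^2$ is optimal for deterministic methods in high dimension, already when $\psi=0$; see [13, 17]. We examine the other terms by taking $A=0$, $B=I$, $u_1=0$ and $n=2N+2$. The first subproblem in (1.2) is then a projection onto $U$.

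A *method with $N$ calls* is a deterministic procedure that makes $N$ adaptive queries and then outputs a point $\hat u$. Each query asks for the projection of a point onto $U$, or for the value and a proximal step of $\psi$ at a point. An output outside $U$ is assigned infinite error.

The first bound shows that the term $\Delta D_B/K$ cannot be improved even when $D_B$ is known. It is a version of the chain construction of Woodworth and Srebro [21], included for completeness.

**Theorem 4.1.** *For every method with $N$ calls there are a subspace $U$ and a convex $1$-Lipschitz $\psi$ such that the solution $u^*$ of least norm has $\|u^*\|=\sqrt{N+1}$ and*

$$F(\hat u)-F(u^*)\ge\frac{\|u^*\|}{N+1}.$$

*Proof.* For orthonormal vectors $v_1,\dots,v_{N+1}$, write $x_i=\langle v_i,x\rangle$. Let

$$U=\{x:x_i=x_{i+1}\text{ for odd }i\le N\},$$
$$V=\{x:x_1=1,\ x_i=x_{i+1}\text{ for even }i\le N\},$$

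and $\psi=\operatorname{dist}(\cdot,V)$. Values and proximal steps of $\psi$ are determined by the projection onto $V$.

If a point is orthogonal to $v_t,\dots,v_{N+1}$, then its projections onto $U$ and $V$ depend only on that point and on $v_1,\dots,v_t$. We may therefore choose $v_t$ after the $t$-th query, orthogonal to all queries so far and to the earlier vectors. We choose $v_{N+1}$ orthogonal to the output as well.

The optimal value is zero and $u^*=\sum_iv_i$. Let $x=\hat u\in U$ and $x'\in V$. We pass from $x_1'=1$ to $x_{N+1}=0$ by using the equalities in $U$ and $V$ alternately. This gives

$$1\le\sum_i|x_i-x_i'|\le\sqrt{N+1}\,\|x-x'\|.$$

Hence $\psi(\hat u)\ge1/\sqrt{N+1}=\|u^*\|/(N+1)$. □

The second bound shows that the dependence on $\kappa$ cannot be removed. Write $x=(r,z)\in\mathbb R\times\mathbb R^{2N+1}$, and fix the $\sqrt2$-Lipschitz function $\psi(r,z)=\|z\|-r$. The method may know this function completely.

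**Theorem 4.2.** *For every method with $N$ calls there is a polyhedron $U\ni0$ for which the solution $u^*$ is unique and*

$$1\le\|u^*\|\le2^{12(N+1)2^N},\qquad F(\hat u)-F(u^*)\ge\tfrac12\|u^*\|.$$

*Proof.* For $1\le a\le N+1$ put $\sigma_a=2^{2N+2-a}$, so that $\sigma_a\ge2\sqrt{N+1}$. Let $\Theta=4\sigma_1^2=2^{4N+4}$.

We maintain a polyhedron $P$, initially the whole space. We also maintain a list of candidate radii, initially $\Theta^l$ for $0\le l\le3\cdot2^N-2$. To *impose a radius* $R$ as the $a$-th constraint, choose a unit vector $v_a$ orthogonal to $v_1,\dots,v_{a-1}$ and to the $z$-parts of all queries so far. Then add to $P$ the inequalities

$$\langle v_a,z\rangle\ge0,\qquad\langle v_1+\dots+v_a,z\rangle\ge\sigma_a(r-R). \tag{4.1}$$

Since $\psi$ is known, we may assume that every call is a projection. Given a query $y$, let $x=(r,z)$ be its projection onto $P$, and let $R$ be the median candidate.

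- If $r\le\Theta R$, answer $x$ and keep only the candidates larger than $R$.
- If $r>\Theta R$, impose $R$, answer with the projection $x'=(r',z')$ of $y$ onto the new polyhedron, and keep only the candidates smaller than $R$.

We claim that $r'\ge2R$ in the second case. First add only the second inequality of (4.1). Its normal $\mathbf n=(-\sigma_a,v_1+\dots+v_a)$ has norm at most $2\sigma_a$. By the optimality conditions, the resulting projection is the projection of $y+\zeta\mathbf n$ onto the old $P$, for some $\zeta\ge0$, and the inequality is tight if $\zeta>0$. The old $P$ is invariant along $(0,v_a)$, so this point has $v_a$-coordinate $\zeta$. It thus satisfies the first inequality too, and equals $x'$.

If $\zeta=0$, then $r'=r>\Theta R\ge2R$. If $\zeta>0$, tightness and the earlier sign constraints give $\zeta\le\sigma_a(r'-R)$. Nonexpansiveness of the projection then yields

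$$\Theta R<r\le r'+2\sigma_a^2(r'-R).$$

For $r'<2R$ the right side is less than $(2+2\sigma_a^2)R\le\Theta R$, a contradiction. This proves the claim.

Next we check that every answer satisfies every constraint imposed later, say with index $a'$ and radius $R'$. An answer is the query plus a combination of the constraint normals then present. It is therefore orthogonal to all later vectors $v_i$, and the first inequality of (4.1) holds.

For an answer of the first kind, $R'\ge\Theta R\ge r$. The second inequality then has a nonnegative left side and a nonpositive right side. For an answer of the second kind, the left side is at least

$$\sigma_a(r'-R)\ge\sigma_ar'/2\ge\sigma_{a'}r'\ge\sigma_{a'}(r'-R').$$

Thus each answer lies in the final polyhedron and is the projection onto a superset of it. So it is also the projection onto the final polyhedron.

After $N$ calls, two candidates remain, and their ratio is $\Theta$. One of them, say $R^*$, differs from the $r$-coordinate of the output by at least $R^*/2$. Impose $R^*$ as the last constraint and call the resulting polyhedron $U$.

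All radii imposed earlier exceed $R^*$, so $U$ contains $0$ and $(R^*,0)$. The last constraint and the Cauchy–Schwarz inequality give $\|z\|\ge2\max\{r-R^*,0\}$ on $U$. Hence

$$\psi(r,z)+R^*\ge|r-R^*|\qquad\text{on }U.$$

It follows that $u^*=(R^*,0)$ is the unique solution, and that the error of the output is at least $R^*/2$. Finally, $1\le R^*\le\Theta^{3\cdot2^N}$. □

Since $A=0$ in these instances, $L_0$ may be taken arbitrarily small. By Theorem 4.1, a guarantee of the form (3.9) then requires $\Omega(K)$ iterations as $K$ grows. By Theorem 4.2, it requires $\Omega(\log\log\kappa)$ iterations for every $K\ge20$. Thus, among deterministic methods and in high dimension, (3.10) has the optimal order when $K\ge(\log\log\kappa)^2$, and also for each fixed $K\ge20$ as $\kappa$ grows.

## 5. Conclusions

When a Lipschitz constant of $\psi$ is known, accelerated BOS can attain its optimally tuned rate without knowledge of the distance to a solution, of $\|A^\top A\|$, or of a target accuracy. The feasible set may be unbounded. Both the search for the penalty and the backtracking contribute only additive terms to the number of iterations.

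Three questions remain open. For $K$ between a constant and $(\log\log\kappa)^2$, there is a gap between our upper bound $K+\sqrt K\log\log\kappa$ and our lower bound $K+\log\log\kappa$. We do not know whether $\Delta$ can also be learned at an additive cost. Finally, our argument uses the quadratic form of the fidelity term, and we have not extended it to general smooth convex functions.
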